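\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A divergence threshold for the Picard loop in penalized data assimilation for the bulk--surface heat equation}
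\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Picard outer loop proposed by Ram\'irez-Ganga for recovering, from an interior observation, the final state of a heat equation with a dynamic boundary condition and a surface reaction. Its convergence was stated for reactions whose Lipschitz constant is small compared with the Tikhonov penalty $\alpha$. We observe that $\alpha$ can be replaced by $\alpha^{1/2}$ for every observatory, and we prove that no smaller exponent is valid uniformly in the observatory. The examples lie in the unit disk, use $O(\log(1/\alpha))$ observation disks, and have a bounded observability constant. A power of $\alpha$ is also needed in a fixed geometry. In the unit ball of any dimension $d\ge2$, observed on any smaller concentric ball, the loop can diverge on exact data for smooth linear reactions of size $\alpha^\gamma$, for some $\gamma>0$. In the same geometry, for any nonzero multiple of the Allen--Cahn reaction and any geometrically decreasing sequence of penalties, a dense set of smooth forced trajectories starting from rest are fixed points at which the spectral radius of the linearized loop grows at least like a power of $1/\alpha$.
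\end{abstract}

\medskip
\noindent{\bf MSC Classifications (2020):} 35R30, 35K20, 65J15, 65J20, 93B07.

\section{Introduction}

The final state of a parabolic equation depends stably on an observation made in a subdomain, even when nothing is known about the initial state. Puel \cite{Puel} turned this fact into a data assimilation method based on null controls, and Garc\'ia, Osses and Puel \cite{GOP} applied it to ocean circulation. In practice the controls are penalized with a parameter $\alpha>0$, and the exact state is obtained as $\alpha\to0$.

Ram\'irez-Ganga \cite{RG} recently carried the method over to the heat equation with a dynamic boundary condition, using the observability theorem of Maniar, Meyries and Schnaubelt \cite{MMS}. He treats a reaction $\cN$ on the surface by an outer loop, which freezes the reaction as a source and applies the linear reconstructor. Only one Gramian is then needed for all the iterations. According to \cite[Theorem 5.2]{RG}, whose proof is sketched for the Allen--Cahn reaction, the loop converges when
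\begin{equation}\label{eq:old}
C_{\rm obs}L_{\cN}\lesssim\alpha .
\end{equation}
Here $L_\cN$ is the Lipschitz constant of the reaction and $C_{\rm obs}$ is the observability constant. This condition does not allow $\alpha\to0$ for a given reaction. It could be an artifact of the proof: convergence outside this range is reported in \cite{RG}, and the Carleman estimate of \cite{MMS} is uniform over bounded sets of surface potentials.

We show that a restriction of this kind is necessary, and we find the best exponent that is valid for all observatories. The results are the following.
\begin{enumerate}
\item A \emph{sufficient condition} (Proposition~\ref{prop:upper}). The loop converges if $L_\cN\le c\,\alpha^{1/2}$ and $\alpha\le1$, with $c$ independent of the observatory. This part is elementary.
\item A \emph{divergence theorem in a fixed geometry} (Theorem~\ref{thm:center}). In the unit ball of $\R^d$, $d\ge2$, with any smaller concentric observatory, there are smooth linear reactions of size $\alpha^\gamma$, for some $\gamma>0$, for which the loop diverges on exact data.
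\item The \emph{optimality of the exponent $1/2$} (Theorem~\ref{thm:ring}). In the unit disk every $\gamma<1/2$ is reached, by multi-disk observatories that depend on $\alpha$ and keep $C_{\rm obs}$ bounded.
\item An \emph{instability theorem for the Allen--Cahn reaction} (Theorem~\ref{thm:AC}). In the concentric geometry, along a geometrically decreasing sequence of penalties, a dense set of smooth forced trajectories starting from rest are linearly unstable fixed points, however weak the reaction is.
\end{enumerate}

The second result comes from a mismatch between two cut-offs. Let $r$ be the radius of the observatory and $\ell=\frac12\log(1/\alpha)$. The reconstructor resolves radial modes of frequency up to $\ell/(1-r)$. It attributes a source error in these modes to the initial state, so the error is carried backward in time and grows. It does not see surface sources of angular degree above $\ell/\log(1/r)$, so these are carried forward in time and decay. Since $\log(1/r)>1-r$, the growth can be faster than the decay. A weak potential that couples the two families closes an unstable cycle.

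The closest earlier work concerns null controls of semilinear heat equations. Fern\'andez-Cara and M\"unch \cite{FM} observed numerically that Picard iterates with a frozen potential can fail to converge for large data; see also \cite{LMM}. Ervedoza, Lemoine and M\"unch \cite{ELM} proved, under a growth condition on the derivative of the nonlinearity, that the iteration with a frozen source is a contraction when the linear problem carries Carleman weights with a large parameter. The reconstructor of \cite{RG} has no weights. Micu and Zuazua \cite{MZ} showed in one dimension that the unweighted dual minimizer associated with a single Fourier mode lies in no Sobolev space of negative order. Proposition~\ref{prop:growth} is related in spirit, but it gives a growth rate in time at a positive penalty.

In variational data assimilation, sufficient conditions for the convergence of outer loops with an inexact linear model are given in \cite{GLN}, and multiple critical points for suitably chosen data and priors are constructed in \cite{Cox}. We know of no earlier result that bounds the admissible size of the reaction from above in terms of the penalty. Our tools are classical: the entire functions of the moment method \cite{FR}, the parametrization of heat trajectories by one function of time \cite{LMR}, and Vesentini's theorem on the spectral radius \cite{Ransford}.

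\section{Problem formulation and main results}

\subsection{The continuous problem and the linear reconstructor}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary $\Gamma$, and let $\omega\Subset\Omega$ be open and nonempty. Fix $\beta,T>0$ and put $\Sigma=(0,T)\times\Gamma$. We consider
\begin{equation}\label{eq:state}
\begin{cases}
\partial_tu-\Delta u=f&\text{in }(0,T)\times\Omega,\\
\beta\,\partial_tp+\partial_{\mathbf n}u-\Delta_\Gamma p=\cN(t,x,p)+f_\Gamma&\text{on }\Sigma,\\
u|_\Gamma=p&\text{on }\Sigma .
\end{cases}
\end{equation}
The data are the square integrable sources $f,f_\Gamma$ and an observation $h\in L^2((0,T)\times\omega)$ of $u$.

The state $U=(u,p)$ belongs to $\cH=L^2(\Omega)\times L^2(\Gamma)$, with $\|U\|^2=\int_\Omega u^2+\beta\int_\Gamma p^2$. We divide both measures by $|\Gamma|$, so that $\Gamma$ has mass one. This does not affect the algorithm. Let $A\ge0$ be the self-adjoint operator of the form $\int_\Omega|\nabla u|^2+\int_\Gamma|\nabla_\Gamma p|^2$, defined on the pairs in $H^1(\Omega)\times H^1(\Gamma)$ with $u|_\Gamma=p$. Set
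\[
BU=p,\qquad DU=u|_\omega,\qquad (Oz)(t)=De^{-tA}z,\qquad \cC=O^*O ,
\]
where $O:\cH\to L^2((0,T)\times\omega)$. Then $B^*q=(0,q/\beta)$ and $\|B\|=\beta^{-1/2}$. After a dilation of $\Omega$ by $1/\beta$, the linear system is the one of \cite{MMS}, and \cite[Proposition 4.1]{MMS} gives
\begin{equation}\label{eq:obs}
\|e^{-TA}z\|^2\le C_{\rm obs}\|Oz\|^2,\qquad z\in\cH .
\end{equation}
The Tikhonov operator is
\begin{equation}\label{eq:K}
K_\alpha=(\alpha+\cC)^{-1}O^*=O^*(\alpha+OO^*)^{-1},\qquad \|K_\alpha\|\le\tfrac12\alpha^{-1/2}.
\end{equation}
If $W$ solves the linear system with the given sources and $W(0)=0$, the penalized reconstruction of \cite[Sections 2.4 and 3.5]{RG} is $W(T)+e^{-TA}K_\alpha(h-DW)$.

\subsection{The Picard outer loop}

\begin{algorithm}[{\cite[Algorithm 5.1]{RG}}]\label{alg}
Start from $p^{(0)}=0$. Given $p^{(j)}$, let $W^{(j)}$ solve \eqref{eq:state} with the reaction replaced by the source $\cN(p^{(j)})$ and with $W^{(j)}(0)=0$. Set
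\[
U^{(j+1)}(t)=W^{(j)}(t)+e^{-tA}K_\alpha\bigl(h-DW^{(j)}\bigr),\qquad
p^{(j+1)}=BU^{(j+1)}=:\mathcal T_\alpha(p^{(j)}).
\]
\end{algorithm}

\begin{remark}
In \cite{RG} the trajectory is obtained by propagating the reconstructed final state backward with the current source. We take this to mean the solution of the frozen linear system that has this final value. It is unique and equals $U^{(j+1)}$. With this reading fixed points solve \eqref{eq:state}, as \cite[Section 5.3]{RG} requires.
\end{remark}

The response of one pass to an error $q\in L^2(\Sigma)$ in the surface source is described by
\begin{equation}\label{eq:G}
\begin{gathered}
\cS q(t)=\int_0^te^{-(t-t')A}B^*q(t')\,dt',\qquad z_q=-K_\alpha D\cS q,\\
\cG_\alpha q=\cS q+e^{-tA}z_q,\qquad G_\alpha=B\cG_\alpha .
\end{gathered}
\end{equation}
Indeed, $\mathcal T_\alpha(p)-\mathcal T_\alpha(\tilde p)=G_\alpha(\cN(p)-\cN(\tilde p))$. Since $z_q\in\operatorname{ran}O^*\subset\dom A^{1/2}$, the energy estimate shows that $G_\alpha$ maps $L^2(\Sigma)$ boundedly into $H^1(0,T;L^2(\Gamma))\cap C([0,T];H^1(\Gamma))$. In particular it is compact on $L^2(\Sigma)$.

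\begin{proposition}[Sufficient condition]\label{prop:upper}
Let $\cN$ be measurable and globally Lipschitz in $p$ with constant $L_\cN$, with $\cN(\cdot,\cdot,0)\in L^2(\Sigma)$. If
\[
L_\cN\,\frac T\beta\Bigl(1+\frac12\sqrt{\frac T\alpha}\Bigr)<1,
\]
then $\mathcal T_\alpha$ is a contraction of $L^2(\Sigma)$, and $U^{(j)}$ converges geometrically in $C([0,T];\cH)$.
\end{proposition}

\begin{proof}
We have $\|\cS q(t)\|\le(T/\beta)^{1/2}\|q\|$. With \eqref{eq:K} this gives $\|G_\alpha\|\le\frac T\beta(1+\frac12\sqrt{T/\alpha})$. It also shows that $\cG_\alpha$ is bounded into $C([0,T];\cH)$.
\end{proof}

Let $L_*(\alpha,\omega)$ be the supremum of the numbers $L$ such that $U^{(j)}(T)$ converges for all data and all reactions as above with $L_\cN\le L$. Thus $L_*(\alpha,\omega)\ge c(\beta,T)\,\alpha^{1/2}$ for $\alpha\le1$.

\paragraph{Twin experiments.}
Let $\cP$ be the space of real $p^*\in C^\infty(\overline\Sigma)$ with $p^*(0,\cdot)=0$. Given $p^*\in\cP$, let $u^*(t)$ be the harmonic extension of $p^*(t)$. Choose $f,f_\Gamma$ so that $U^*=(u^*,p^*)$ solves \eqref{eq:state}, and let $h=DU^*$. The data are exact. The penalty causes no bias, because $U^*(0)=0$. Therefore
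\begin{equation}\label{eq:twin}
U^{(j+1)}-U^*=\cG_\alpha\bigl(\cN(p^{(j)})-\cN(p^*)\bigr),
\end{equation}
and $p^*$ is a fixed point of $\mathcal T_\alpha$ for every $\alpha$.

\subsection{Critical potentials and the main theorems}

\begin{definition}[Critical potential]
A real function $\kappa\in C_c^\infty(\Sigma)$ is \emph{critical} for $(\alpha,\omega)$ if there is a real $q\in C_c^\infty(\Sigma)$ with $q=\kappa\,G_\alpha q$ and $(\cG_\alpha q)(T)\ne0$.
\end{definition}

\begin{proposition}[Failure of the loop]\label{prop:fail}
Let $\kappa$ be critical.
\begin{enumerate}
\item[\textup{(i)}] For $\cN=\kappa p$ and zero data, the loop has a line of fixed points whose final states are unbounded.
\item[\textup{(ii)}] For $\cN=\vartheta\kappa p$ with $\vartheta>1$, there is a twin experiment in which $\|U^{(j)}(T)-U^*(T)\|=c\,\vartheta^j$ for all $j\ge1$, with $c>0$.
\end{enumerate}
In particular $L_*(\alpha,\omega)\le\|\kappa\|_\infty$.
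\end{proposition}

\begin{proof}
For (i), take the multiples of $G_\alpha q$. For (ii), note that $G_\alpha q$ is smooth for $t>0$. Take $p^*=\chi\,G_\alpha q$, where $\chi\in C_c^\infty(\Sigma)$ equals $1$ on $\supp\kappa$. Then $\kappa p^*=q$, and \eqref{eq:twin} gives $U^{(j)}-U^*=-\vartheta^j\cG_\alpha q$ by induction.
\end{proof}

We write $\BB_r=\{|x|<r\}$. In the three theorems below, $\beta$ and $T$ are arbitrary.

\begin{theorem}[Centered observatory]\label{thm:center}
Let $d\ge2$, $\Omega=\BB_1$ and $\omega=\BB_r$ with $0<r<1$. There are $\gamma>0$ and, for all small $\alpha$, critical potentials $\kappa_\alpha$ such that $\alpha^{-\gamma}\kappa_\alpha\to0$ in $C^\infty(\overline\Sigma)$ as $\alpha\to0$. Consequently $c\,\alpha^{1/2}\le L_*(\alpha,\omega)\le\alpha^\gamma$ for small $\alpha$.
\end{theorem}

In $\R^2=\mathbb C$, consider a central disk surrounded by $n$ small ones:
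\[
\omega_{r,n}=\BB_{r/4}\cup\bigcup_{j=1}^n\Bigl(\tfrac r2e^{2\pi ij/n}+\BB_{r/(4n)}\Bigr)\subset\BB_r .
\]

\begin{theorem}[Optimality of the exponent]\label{thm:ring}
Let $\Omega=\BB_1\subset\R^2$ and $0<\gamma<1/2$. There is $r\in(0,1/4)$ with the following property. For all small $\alpha$ there are an integer $n=O(\log(1/\alpha))$ and a potential $\kappa_\alpha$, critical for $(\alpha,\omega_{r,n})$, such that $\alpha^{-\gamma}\kappa_\alpha\to0$ in $C^\infty(\overline\Sigma)$. Consequently
\[
\inf_{\omega\Subset\BB_1}L_*(\alpha,\omega)=\alpha^{1/2+o(1)}\qquad(\alpha\to0).
\]
\end{theorem}

All these observatories contain $\BB_{r/4}$, so one constant $C_{\rm obs}$ serves for all of them. Hence no condition $L_\cN\le c(\Omega,\beta,T,C_{\rm obs})\,\alpha^\gamma$ with $\gamma<1/2$ can replace \eqref{eq:old}.

For a smooth reaction, the linearization of the loop at the true trajectory is the operator $G_\alpha\cN'(p^*)$. We denote its spectral radius on $L^2(\Sigma)$ by $\spr(G_\alpha\cN'(p^*))$.

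\begin{theorem}[Allen--Cahn reaction]\label{thm:AC}
Let $\cN(p)=\varepsilon(p-p^3)$ with $\varepsilon\ne0$.
\begin{enumerate}
\item[\textup{(i)}] Let $\Omega,\omega,\gamma$ be as in Theorem~\ref{thm:center}, and let $\alpha_j>0$ satisfy $\sup_j\alpha_{j+1}/\alpha_j<1$. For a $C^\infty$-dense set of $p^*\in\cP$,
\[
\spr\bigl(G_{\alpha_j}\cN'(p^*)\bigr)\ge\alpha_j^{-\gamma/2}\qquad\text{for all large }j .
\]
\item[\textup{(ii)}] Let $\Omega,\gamma$ and $\omega=\omega_{r,n}$ be as in Theorem~\ref{thm:ring}. If $\alpha$ is small and $|\varepsilon|\ge\alpha^\gamma$, there is $p^*\in\cP$ with $|p^*|\le1$ and $\spr(G_\alpha\cN'(p^*))>1$.
\end{enumerate}
\end{theorem}

The reaction of \cite{RG} is the case $\varepsilon=1$. In (i) the geometry, the reaction and the data are all independent of the penalty.

\section{Spherical harmonics and a criterion for criticality}

From now on $\Omega=\BB_1$ and $\rho=|x|$. The states whose angular part is a given spherical harmonic form a subspace that reduces $A$. Let $\cH_n$ be the sum of these subspaces over the harmonics of degree $n$, and let $\mu_n$ be the lowest eigenvalue of $A$ on $\cH_n$. For a normalized real harmonic $Y$ of degree $n$, the corresponding normalized eigenvector has surface component $b_nY$, with $0\le b_n\le\beta^{-1/2}$. All the facts on Bessel functions that we use are in \cite{Watson}; $j_{\nu,i}$ is the $i$-th positive zero of $J_\nu$.

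\begin{lemma}[High angular degrees]\label{lem:high}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] As $n\to\infty$, we have $n^2/\max(1,\beta)\le\mu_n\le j_{n+d/2-1,1}^2=(1+o(1))n^2$ and $b_n\ge c/n$.
\item[\textup{(b)}] If $\omega\subset\BB_r$ and $q$ contains only degrees $\ge n$, then $\|z_q\|\le C\alpha^{-1/2}r^n\|q\|_{L^2}$.
\item[\textup{(c)}] For each $k$ there is $k'=k'(k,d)$ such that, for $q\in C_c^\infty(\Sigma)$, $z\in\cH$ and $0<t_0<T$,
\[
\|B\cS q\|_{C^k}\le C\|q\|_{C^{k'}},\qquad \|Be^{-tA}z\|_{C^k([t_0,T]\times\Gamma)}\le Ct_0^{-k'}\|z\|.
\]
\end{enumerate}
The constants do not depend on $\alpha$, $\omega$ or $r$.
\end{lemma}

\begin{proof}
(a) The angular derivatives in the form give the lower bound on $\mu_n$, and a Dirichlet test function gives the upper bound. The radial profile of the eigenvector is $\rho^{1-d/2}w(\rho)$, where $w$ is a multiple of $J_\nu(\sqrt{\mu_n}\rho)$ and $\nu=n+d/2-1$. Lommel's integral reads
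\[
2\mu_n\int_0^1w^2\rho\,d\rho=w'(1)^2+(\mu_n-\nu^2)w(1)^2 .
\]
We have $w(1)=b_n$, and the boundary condition gives $|w'(1)|\le Cn^2b_n$. The normalization then yields $1\le Cn^2b_n^2$.

(b) Let $q=q_Y(t)Y$ with $Y$ of degree $j$. The bulk part of $\cS q$ has the form $w(t,\rho)\rho^jY$. Here $w$ is a radial solution of the heat equation in the unit ball of $\R^{d+2j}$, with zero initial value. Its boundary values are continuous and bounded by $C\|q_Y\|_{L^2}$. By the maximum principle, $w$ obeys the same bound. Now sum over an orthonormal basis of harmonics, using orthogonality on $\BB_r$, and apply \eqref{eq:K}.

(c) The operator $B\cS$ commutes with $\partial_t$ and $\Delta_\Gamma$ on $C_c^\infty(\Sigma)$. By the lower bound on $\mu_n$, powers of $A$ control the angular derivatives of $Be^{-tA}z$ as well as its time derivatives. Both estimates follow from the Sobolev embedding on $\Gamma$.
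\end{proof}

The next lemma provides a profile that agrees with the constant $1$ in low degrees and avoids the zeros of a harmonic of degree $n$.

\begin{lemma}[Angular profile]\label{lem:profile}
For large $n$ there are a normalized real harmonic $Y_n$ of degree $n$ and a real $\chi_n\in C^\infty(\Gamma)$ such that $\chi_n-1$ contains only degrees $\ge n$, and
\[
|Y_n|\ge n^{-C}\ \text{ on }\supp\chi_n,\qquad \|Y_n\|_{C^k}+\|\chi_n\|_{C^k}\le n^{C_k}.
\]
If $d=2$, then $Y_n=\sqrt2\cos n\theta$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the orthonormal polynomials for the distribution of $x_1$ on $\Gamma$, and put $Y_n=\pi_n(x_1)$. Each derivative of $\pi_n$ is polynomially bounded in $n$ on $[-1,1]$. At a zero $y$ of $\pi_{n+1}$, the Christoffel--Darboux formula gives
\[
1\le\sum_{j\le n}\pi_j(y)^2\le|\pi_{n+1}'(y)\,\pi_n(y)| .
\]
So $|\pi_n|\ge n^{-C}$ within distance $n^{-C'}$ of these zeros.

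Spread the Gauss quadrature weight of each zero $y$ uniformly over $\Gamma\cap\{x_1=y\}$. This gives a probability measure that annihilates all harmonics of degrees $1,\dots,2n+1$. Let $\chi_n$ be its convolution with a smooth zonal probability kernel of radius $n^{-C'}$. Such a convolution acts as a scalar on each degree, so $\chi_n$ has the stated properties.
\end{proof}

\begin{lemma}[Criterion]\label{lem:crit}
Let $q\in C_c^\infty(\Sigma)$ be real and nonzero, and suppose that $G_\alpha q$ has no zero on $\supp q$. Then $q/G_\alpha q$, extended by zero, is a $C^\infty$ limit of critical potentials.
\end{lemma}

\begin{proof}
If $\cG_\alpha q(T)\neq0$, the quotient is itself critical. Otherwise it suffices to find $\tilde q$, smooth and compactly supported in $E=\{q\ne0\}$, with $\cG_\alpha\tilde q(T)\ne0$. We can then add a small multiple of $\tilde q$ to $q$.

If $A\Phi=\mu\Phi$ and $\|\Phi\|=1$, then
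\[
(\cG_\alpha\tilde q(T),\Phi)=e^{-\mu T}\bigl\langle\tilde q,\ e^{\mu t}B\Phi-(K_\alpha D\cS)^*\Phi\bigr\rangle .
\]
If no $\tilde q$ existed, $\|e^{\mu_nt}b_nY\|_{L^2(E)}$ would therefore be bounded over all $n$ and all normalized $Y$ of degree $n$. The average of $Y^2$ over an orthonormal basis of degree $n$ is identically $1$, so some $Y$ has $\int_EY^2\ge|E|$. Since $t$ is bounded below on $E$, this contradicts Lemma~\ref{lem:high}(a).
\end{proof}

It remains to construct sources $q$ whose response $G_\alpha q$ is much larger than $q$ on all of $\supp q$.

\section{The centered observatory}\label{sec:center}

In this section $\omega=\BB_r$ and $\alpha=e^{-2\ell}$. The operators $\cC$ and $G_\alpha$ now preserve each spherical harmonic. We put $\bb=B^*1\in\cH_0$, and we extend inner products bilinearly to complex vectors.

Let $v(t)=De^{-tA}\bb$ for $t>0$ and $v(t)=0$ for $t\le0$. The bulk part of $\bb$ is zero. So the bulk part of $e^{-tA}\bb$, extended by zero, solves the heat equation in $\R\times\Omega$, and hence $v\in C^\infty(\R;L^2(\omega))$. For a source $q=q(t)$, formulas \eqref{eq:K} and \eqref{eq:G} give
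\begin{equation}\label{eq:R}
\begin{gathered}
G_\alpha q(t)=B\cS q(t)-\int_0^TR(t,t')q(t')\,dt',\\
R(t,t')=\bigl\langle(\alpha+OO^*)^{-1}v(\cdot+t),\,v(\cdot-t')\bigr\rangle .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:Rbound}
\|R\|_{C^j([0,T]^2)}\le C_j\,e^{2\ell}\qquad\text{for every }j .
\end{equation}

\subsection{Backward growth of the radial response}

The first lemma is a bound of Fattorini--Russell type \cite{FR}. We include the proof because the constant in the exponent matters.

\begin{lemma}[Resolved radial modes]\label{lem:resolved}
Let $\sigma>1-r$. There is $C$ such that $|(z,\Phi)|\le Ce^{\sigma\sqrt\mu}\|Oz\|$ for all $z\in\cH_0$ and all normalized $\Phi\in\cH_0$ with $A\Phi=\mu\Phi$.
\end{lemma}

\begin{proof}
Write $(A-s)^{-1}=\int_0^\infty e^{st}e^{-tA}dt$ and use \eqref{eq:obs} for $t>T$. This gives
\begin{equation}\label{eq:res}
\|D(A-s)^{-1}z\|\le C\|Oz\|,\qquad \Re s=-1 .
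\end{equation}
Choose $r'\in(0,r)$ with $1-r'<\sigma$. Let $\chi(\rho)$ be smooth, equal to $0$ for $\rho\le r'$ and to $1$ for $\rho\ge r$. Let $y(s,\rho)$ solve
\[
y''+\tfrac{d-1}\rho y'+sy=0,\qquad y(s,1)=1,\qquad y'(s,1)=\beta s .
\]
It is entire in $s$. The Volterra equation for $\rho^{(d-1)/2}y$ gives
\[
|y|+|y'|\le C(1+|s|)\,e^{(1-r')|\Im\sqrt s|}\qquad\text{on }[r',1].
\]

The state $Z(s)=(\chi y,1)$ belongs to $\dom A$, and $(A-s)Z(s)=(-[\Delta,\chi]y,0)$ is supported in $\overline\omega$. For $\Re s=-1$ we have $(z,Z(s))=((A-s)^{-1}z,(A-s)Z(s))$ and $|\Im\sqrt s|\le\Re\sqrt{s+1}+1$. By \eqref{eq:res}, the function
\[
(z,Z(s))\,(s+2)^{-1}e^{-(1-r')\sqrt{s+1}}
\]
is thus bounded by $C\|Oz\|$ on that line. It has order at most $1/2$ in $\Re s>-1$, so the Phragm\'en--Lindel\"of theorem extends the bound to this half-plane.

Finally, if $\phi$ is the bulk part of $\Phi$, then $\Phi=(B\Phi)Z(\mu)+W$ with $W=((1-\chi)\phi,0)$ and $|B\Phi|\le\beta^{-1/2}$. The state $(A+1)W$ is supported in $\overline\omega$ and has norm at most $C(1+\mu)$. So \eqref{eq:res} gives $|(z,W)|\le C(1+\mu)\|Oz\|$.
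\end{proof}

\begin{proposition}[Backward growth]\label{prop:growth}
Let $0<a<1/(1-r)$. There is $c_0>0$ such that, for all large $\ell$, some $t_*\in[0,T]$ satisfies
\begin{equation}\label{eq:growth}
|R(0,t_*)|\ge e^{c_0\ell}\,e^{a^2\ell^2t_*}.
\end{equation}
\end{proposition}

\begin{proof}
Let $M=\max_{[0,T]}e^{-a^2\ell^2t}|R(0,t)|$. We show that if $M$ were small, one holomorphic function would approximate two different ones.

\emph{(i) A resolvent identity.} Put $g=K_\alpha^*\bb$ and $z=\bb-O^*g=\alpha(\alpha+\cC)^{-1}\bb$. Then $Oz=\alpha g$, and
\begin{equation}\label{eq:gz}
\|g\|\le Ce^{\ell},\qquad\|z\|\le C,\qquad\|Oz\|\le Ce^{-\ell}.
\end{equation}
The adjoint state $\Xi(t)=\int_t^Te^{-(t'-t)A}D^*g(t')\,dt'$ satisfies
\[
\Xi'=A\Xi-D^*g,\qquad \Xi(0)=\bb-z,\qquad \Xi(T)=0,\qquad (\Xi(t),\bb)=R(0,t).
\]
With $\widehat\Xi(s)=\int_0^Te^{-st}\Xi(t)\,dt$, and likewise for $g$, we obtain $(s-A)\widehat\Xi(s)=\bb-z-D^*\widehat g(s)$.

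Fix $a_1$ with $a<a_1<1/(1-r)$. Split $z=z_-+z_+$, where $z_-$ is the spectral projection of $z$ on $[0,a_1^2\ell^2]$. The radial eigenvalues interlace with the radial Dirichlet eigenvalues, so $O(\ell)$ of them lie in this interval. Lemma~\ref{lem:resolved} with $\sigma a_1<1$ then gives $\|z_-\|\le Ce^{-c\ell}$. Define
\[
F(s)=(\widehat\Xi(s),\bb)+((s-A)^{-1}z_+,\bb),\qquad m(s)=((s-A)^{-1}\bb,\bb).
\]
For nonreal $s$,
\begin{equation}\label{eq:Fm}
F(s)-m(s)=-((s-A)^{-1}z_-,\bb)-\langle\widehat g(s),D(s-A)^{-1}\bb\rangle .
\end{equation}
Write $s=\ell^2\zeta$. As a function of $\zeta$, $F$ is holomorphic in the connected domain
\[
\mathcal D=\{\Re\zeta>a^2\}\setminus[a_1^2,\infty),
\]
and $|F|\le C(1+M)$ on each compact subset of $\mathcal D$.

\emph{(ii) Two approximations.} Let $\lambda=\sqrt s$ and $\nu=d/2-1$. Solving the radial equation shows that the bulk part of $(s-A)^{-1}\bb$ is $m(s)\rho^{-\nu}J_\nu(\lambda\rho)/J_\nu(\lambda)$, and that
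\[
m(s)=\Bigl(\beta\lambda^2+\lambda\,\frac{J_{\nu+1}(\lambda)}{J_\nu(\lambda)}\Bigr)^{-1}.
\]
Define $m_1$ and $m_2$ by the same formula, with $J$ replaced by the Hankel functions $H^{(1)}$ and $H^{(2)}$. Recall that $2J=H^{(1)}+H^{(2)}$ and that, uniformly for $|\arg\lambda|\le\pi/4$,
\[
H_\nu^{(1),(2)}(\lambda)=\sqrt{2/(\pi\lambda)}\;e^{\pm i(\lambda-\nu\pi/2-\pi/4)}\bigl(1+O(1/|\lambda|)\bigr).
\]
Hence $1/m_{1,2}=\beta\lambda^2\mp i\lambda+O(1)$. For large $\ell$, both functions are holomorphic and uniformly bounded on $\mathcal D$. At any fixed $\zeta_0\in\mathcal D$,
\begin{equation}\label{eq:gap}
|m_1-m_2|\ge c\,\ell^{-3}.
\end{equation}

Choose closed disks $\mathcal D_1\subset\mathcal D\cap\{\Im\zeta<0\}$ and $\mathcal D_2\subset\mathcal D\cap\{\Im\zeta>0\}$ on which $(1-r)|\Im\sqrt\zeta|\ge2$. On $\mathcal D_j$, the function $H^{(j)}$ is exponentially larger than the other Hankel function. So $|m-m_j|\le Ce^{-c\ell}$ and $|J_\nu(\lambda)|\ge c\,\ell^{-1/2}e^{|\Im\lambda|}$ there. Since $|\rho^{-\nu}J_\nu(\lambda\rho)|\le C|\lambda|^\nu e^{\rho|\Im\lambda|}$, we also get $\|D(s-A)^{-1}\bb\|\le\ell^Ce^{-2\ell}$ on these disks. By \eqref{eq:gz} and \eqref{eq:Fm},
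\[
|F-m_j|\le Ce^{-c\ell}\quad\text{on }\mathcal D_j,\qquad j=1,2 .
\]

\emph{(iii) Propagation of smallness.} Take a connected open set $\mathcal D'\Subset\mathcal D$ that contains $\zeta_0$ and both disks. Apply the two-constants theorem in $\mathcal D'$ to $F-m_1$ and to $F-m_2$. It gives $\theta\in(0,1)$, independent of $\ell$, such that both are at most $Ce^{-c\theta\ell}(1+M)$ in modulus at $\zeta_0$. By \eqref{eq:gap}, $1+M\ge c\,\ell^{-3}e^{c\theta\ell}$, which proves the claim.
\end{proof}

\subsection{Closing the cycle}

The kernel $R$ may change sign. We handle this by working on intervals so short that $R$ is almost a polynomial of bounded degree.

\begin{lemma}[Time profile]\label{lem:poly}
For each $N$ there are $c>0$ and a finite set $\mathcal F$ of nonzero real functions in $C_c^\infty(0,1)$ with the following property. For every real polynomial $Q(x,y)$ of degree at most $N$, some $\varphi\in\mathcal F$ satisfies
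\[
\Bigl|\int_0^1Q(x,y)\varphi(y)\,dy\Bigr|\ge c\max_{[0,1]^2}|Q|\qquad\text{for all }x\in\supp\varphi .
\]
\end{lemma}

\begin{proof}
Let $\max|Q|=1$. The polynomial $Q(x,y)Q(y,x)$ is nonzero, so it does not vanish at some pair of distinct points $x_1,x_2\in(0,1)$. Choose $\sigma\in\R$ with $Q(x_i,x_1)+\sigma Q(x_i,x_2)\neq0$ for $i=1,2$. Let $\varphi$ be a narrow mollification of $\delta_{x_1}+\sigma\delta_{x_2}$. Then the integral stays away from zero on $\supp\varphi$, for $Q$ and for all nearby polynomials. Compactness of the unit sphere completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
\emph{(i) Parameters.} Since $\log(1/r)>1-r$, we can choose
\[
\frac1{\log(1/r)}<a_0<a<\frac1{1-r},\qquad n=\lceil a_0\ell\rceil .
\]
By Lemma~\ref{lem:high}(a), for large $\ell$ and some $c_1>0$,
\begin{equation}\label{eq:n}
\mu_n\le a^2\ell^2,\qquad \alpha^{-1/2}r^n\le e^{-c_1\ell}.
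\end{equation}
Take $c_0$ and $t_*$ from Proposition~\ref{prop:growth}, and put $X=e^{c_0\ell}$. By \eqref{eq:Rbound}, $t_*=O(1/\ell)$.

Fix $k$. Let $\tau=e^{-\delta\ell}$, where $\delta\in(0,c_1)$ is small in terms of $k$, $d$ and $c_0$. In this proof, $x\lesssim y$ means that $x\le\tau^{-C}y$ for all large $\ell$, with $C$ \emph{depending only on $k$ and $d$}. All powers of $\ell$ are $\lesssim1$, and so are all constants, even those that depend on $\delta$. We take $\delta$ so small that each of the finitely many factors $\tau^{-C}$ below is at most $X^{1/20}$.

Choose $N\ge\max(k,2/\delta)$, and let $I,J\subset[0,T]$ be intervals of length $\tau$. Rescale $R|_{I\times J}$ to the unit square. By \eqref{eq:Rbound}, it differs from its Taylor polynomial of degree $N$ by $O(\tau)$ in $C^k$. Write $Z(I,J)=\max_{I\times J}|R|$. Since all norms on polynomials of degree at most $N$ are equivalent,
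\begin{equation}\label{eq:up}
\|R\|_{C^k(I\times J)}\lesssim1+Z(I,J).
\end{equation}
Let $\varphi_I$ denote the function $\varphi$ transported affinely to $I$. If $Z(I,J)\ge1$, Lemma~\ref{lem:poly} gives $\varphi\in\mathcal F$ with
\begin{equation}\label{eq:low}
\Bigl|\int R(t,t')\varphi_J(t')\,dt'\Bigr|\gtrsim Z(I,J)\qquad\text{for }t\in\supp\varphi_I .
\end{equation}
The support of $\varphi_I$ is at distance at least $\tau^2$ from the endpoints of $I$.

\emph{(ii) First case: $Z(J,J)\ge X^{1/4}$ for some $J$.} Apply \eqref{eq:low} with $I=J$, and take $q=\varphi_J$. By Lemma~\ref{lem:high}(c), $\|B\cS q\|_{C^k}\lesssim1$. By \eqref{eq:R}, \eqref{eq:up} and \eqref{eq:low}, on $\supp q$ we have $|G_\alpha q|\gtrsim Z(J,J)$, and the derivatives of $G_\alpha q$ up to order $k$ are $\lesssim Z(J,J)$. Hence $\|q/G_\alpha q\|_{C^k}\lesssim X^{-1/4}$.

\emph{(iii) Second case: $Z(J,J)<X^{1/4}$ for every $J$.} Then \eqref{eq:growth} forces $t_*>\tau$. Take $I=[0,\tau]$ and $J=[t_*,t_*+\tau]$. By \eqref{eq:growth} and \eqref{eq:n},
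\[
Z:=Z(I,J)\ge Xe^{\mu_nt_*}.
\]
With $\varphi$ from \eqref{eq:low} and $\chi_n,Y_n$ from Lemma~\ref{lem:profile}, define
\[
q_1=\varphi_J(t)\chi_n(x),\qquad q_2=\varphi_I(t)^2\,Y_n(x),\qquad q=q_1+ZX^{-1/2}q_2 .
\]
The two parts have disjoint supports. We show that each produces a large response on the support of the other.

Both $q_1-\varphi_J$ and $q_2$ contain only degrees $\ge n$. By Lemma~\ref{lem:high}(b),(c), \eqref{eq:R} and \eqref{eq:n},
\begin{equation}\label{eq:rest}
\Bigl\|G_\alpha q_1+\int R(\cdot,t')\varphi_J(t')\,dt'\Bigr\|_{C^k}+\|G_\alpha q_2\|_{C^k}\lesssim1\qquad\text{on }[\tau^2,T]\times\Gamma .
\end{equation}

On $\supp q_2$, estimates \eqref{eq:up}--\eqref{eq:rest} show that $|G_\alpha q|\gtrsim Z$, with derivatives up to order $k$ that are $\lesssim Z$. The $C^k$ norm of $q$ there is $\lesssim ZX^{-1/2}$. So the $C^k$ norm of $q/G_\alpha q$ there is $\lesssim X^{-1/2}$.

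On $\supp q_1$, the assumption of this case gives $\|G_\alpha q_1\|_{C^k}\lesssim X^{1/4}$. Write $G_\alpha q_2=w(t)Y_n$. By the spectral theorem, $(e^{-tA}B^*Y_n,B^*Y_n)\ge b_n^2e^{-\mu_nt}$. Also $z_{q_2}\in\cH_n$ and $\|z_{q_2}\|\le Ce^{-c_1\ell}$. Since $\delta<c_1$ and $\mu_n\tau\to0$, for $t\in J$ we get
\[
w(t)\ge e^{-\mu_nt}\Bigl(b_n^2\int\varphi_I^2-Ce^{-c_1\ell}\Bigr)\gtrsim e^{-\mu_nt_*}.
\]
From time $\tau-\tau^2$ on, $\cG_\alpha q_2$ is a source-free solution in $\cH_n$ of bounded norm. Therefore $\|w\|_{C^k(J)}\lesssim e^{-\mu_nt_*}$. Put $Z'=ZX^{-1/2}e^{-\mu_nt_*}\ge X^{1/2}$. Since $|Y_n|\gtrsim1$ on $\supp\chi_n$, we conclude that $|G_\alpha q|\gtrsim Z'$ on $\supp q_1$, with derivatives $\lesssim Z'$. The $C^k$ norm of $q$ there is $\lesssim1$. Altogether $\|q/G_\alpha q\|_{C^k}\lesssim X^{-1/2}$.

\emph{(iv) Conclusion.} In both cases Lemma~\ref{lem:crit} gives a critical potential with $\|\kappa\|_{C^k}\le2X^{-1/5}=2\alpha^{c_0/10}$, for $\alpha$ below a threshold that depends on $k$. The constant $c_0$ does not depend on $k$. Take $\gamma=c_0/11$, and let $k$ tend to infinity slowly enough as $\alpha\to0$.
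\end{proof}

\begin{remark}[Other regularizations]
The proof uses $K_\alpha$ only through rotation invariance, the bound $\|K_\alpha\|\le C\alpha^{-1/2}$, \eqref{eq:Rbound} and \eqref{eq:gz}. These hold for $K_\alpha=O^*\phi_\alpha(OO^*)$ whenever the real filter $\phi_\alpha$ satisfies $|\phi_\alpha(\sigma)|\le C/(\alpha+\sigma)$ and $|1-\sigma\phi_\alpha(\sigma)|\le C\alpha/(\alpha+\sigma)$. So Theorem~\ref{thm:center} also holds for iterated Tikhonov regularization of fixed order and for the truncated singular value decomposition of $O$.
\end{remark}

\section{The multi-disk observatory}\label{sec:ring}

Here the observatory itself couples the degrees $0$ and $n$. We construct a radial source that the reconstructor mistakes for a single, almost invisible eigenvector of degree $n$.

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Let $0<r<1/4$. In factors $e^{\pm Cn}$ below, $C$ is independent of $r$ and of the order $k$ of differentiation. The estimates hold for $n$ large in terms of $r$ and $k$.

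\emph{(i) Characteristic functions.} Define the entire functions of $s$
\[
\psi_j(s,\rho)=j!\,\Bigl(\frac2{\sqrt s}\Bigr)^jJ_j(\sqrt s\,\rho),\qquad
P_j(s)=(\beta s-j^2)\psi_j(s,1)-\partial_\rho\psi_j(s,1).
\]
The eigenvalues of $A$ on $\cH_j$ are the zeros of $P_j$. We have $\partial_\rho\psi_j=\frac j\rho\psi_j-\frac s{2(j+1)}\psi_{j+1}$, and
\begin{equation}\label{eq:psi}
|\psi_j(s,\rho)|\le\rho^je^{\rho|\Im\sqrt s|},\qquad |P_j(s)|\le C(1+j^2+|s|)\,e^{|\Im\sqrt s|}.
\end{equation}

Let $\Psi$ be the state with bulk part $\psi_n(\mu_n,\rho)Y_n$, and let $\Phi=\Psi/\|\Psi\|$. We use the product formula $\psi_n(s,\rho)=\rho^n\prod_i(1-s\rho^2/j_{n,i}^2)$, Rayleigh's sum $\sum_ij_{n,i}^{-2}=1/(4n+4)$, and Lemma~\ref{lem:high}(a). They give
\begin{equation}\label{eq:Psi}
\psi_n(\mu_n,\rho)\ge(\rho/e)^n\quad(\rho\le\tfrac12),\qquad e^{-Cn}\le\|\Psi\|\le C,\qquad B\Phi=b_nY_n .
\end{equation}
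Next, $((s-A)^{-1}B^*Y_n,B^*Y_n)=\psi_n(s,1)/P_n(s)$ has residue $b_n^2$ at $\mu_n$. Therefore
\begin{equation}\label{eq:Pn}
P_n'(\mu_n)=\|\Psi\|/b_n\ge e^{-Cn}.
\end{equation}

\emph{(ii) Choice of $n$.} Comparing the Rayleigh quotients on $\cH_n$ and $\cH_{n+1}$ gives
\[
\mu_n+\frac{2n+1}{\max(1,\beta)}\le\mu_{n+1}\le\Bigl(1+\frac1n\Bigr)^2\mu_n .
\]
So $c\le\sqrt{\mu_{n+1}}-\sqrt{\mu_n}\le2$ for large $n$. On the other hand,
\[
P_0(\lambda^2)=\beta\sqrt{2/\pi}\,\lambda^{3/2}\bigl(\cos(\lambda-\pi/4)+O(1/\lambda)\bigr)\qquad(\lambda\to+\infty),
\]
and the zeros of the cosine are $\pi$ apart. Hence at least one of any two consecutive large integers satisfies $|P_0(\mu_n)|\ge1$. Put $\delta=\frac12(\frac12-\gamma)$. For small $\alpha$ we can thus choose $n$ with
\begin{equation}\label{eq:choice}
|P_0(\mu_n)|\ge1,\qquad r^n\le\alpha^{1/2+\delta}\le r^{n-2}.
\end{equation}
Then $e^n\le\alpha^{-1/\log(1/r)}$. By taking $r$ small, we can therefore bound each factor $e^{Cn}$ by as small a power of $1/\alpha$ as we wish. Let $\omega=\omega_{r,n}$.

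\emph{(iii) A radial trajectory.} Let $\eta$ be the infinite convolution of the uniform probability densities on $[0,50/(n+j)^2]$, $j\ge1$, translated by $1/n$; compare \cite[Section 1.3]{Hormander}. It is a probability density supported in $I=[1/n,51/n]$. Let $\widehat\eta$ be its Laplace transform. The $j$-th factor of $\widehat\eta(i\xi)$ has modulus at most $1$, and at most $1/e$ when $n+j\le3\sqrt{|\xi|}$. Thus
\begin{equation}\label{eq:eta}
|\widehat\eta(i\xi)|\le e^{n+1-3\sqrt{|\xi|}},\qquad\widehat\eta(\mu_n)\ge e^{-51\mu_n/n}\ge e^{-Cn}.
\end{equation}
Define $u(t,\rho)$ through its Laplace transform:
\[
\widehat u(s,\rho)=\psi_0(-s,\rho)\,F(s),\qquad F(s)=P_0(s)\,\frac{P_n(s)}{s-\mu_n}\,\widehat\eta(s).
\]
The factor that multiplies $\widehat\eta$ is entire of order at most $1/2$. By \eqref{eq:psi}, on the imaginary axis it is at most $e^{3\sqrt{|\xi|/2}}$ times a polynomial in $n$ and $|\xi|$. The same holds for its spatial derivatives. By \eqref{eq:eta} and the Paley--Wiener theorem, $u$ is smooth, real and supported in $I\times\overline\Omega$, with $\|u\|_{C^k}\le e^{Cn}$. It solves the heat equation. Hence
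\[
(u,u|_\Gamma)=\cS q_0,\qquad q_0(t)=(\beta\partial_tu+\partial_\rho u)(t,1).
\]

\emph{(iv) Its reconstruction.} Let $w=O^*D\cS q_0=\int_Ie^{-tA}D^*(u(t)|_\omega)\,dt$. If $\tilde\Phi$ is an eigenvector with eigenvalue $\mu$ and bulk part $\tilde\phi$, then
\begin{equation}\label{eq:coef}
(w,\tilde\Phi)=F(\mu)\int_\omega\psi_0(-\mu,\rho)\,\tilde\phi\,dx .
\end{equation}
By the symmetries of $\omega$, the state $w$ contains only the harmonics $\cos(jn\theta)$, $j\ge0$. The function $F$ vanishes at all eigenvalues on $\cH_0$, and at all eigenvalues on $\cH_n$ except $\mu_n$. So
\[
w=\sigma\Phi+w',\qquad \sigma\in\R,\qquad w'\in\bigoplus_{j\ge2n}\cH_j .
\]
The central disk contributes nothing to $\sigma$ in \eqref{eq:coef}. On the small disks we have $\rho\ge r/4$, $Y_n\ge1$ and $\psi_0(-\mu_n,\rho)\ge1$. By \eqref{eq:psi}--\eqref{eq:eta},
\begin{equation}\label{eq:sigma}
|\sigma|\ge e^{-Cn}r^n,\qquad\|O\Phi\|\le e^{Cn}r^n .
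\end{equation}

To estimate $w'$, let $y\in\bigoplus_{j\ge2n}\cH_j$. The bulk part of $\cosh(x_3\sqrt A)e^{-tA}y$ is harmonic in $(x,x_3)$. Its $L^2$ norm on the unit ball of $\R^3$ is at most $Ce^{1/(4t)}\|y\|$, and it vanishes to order $2n$ at the origin. The expansion in homogeneous harmonic polynomials and the mean value inequality give $\|De^{-tA}y\|\le C(2r)^{2n}e^{1/(4t)}\|y\|$. Since $t\ge1/n$ on $I$, duality yields $\|w'\|\le e^{Cn}r^{2n}$.

Now $z_{q_0}=-(\alpha+\cC)^{-1}w$, and $\alpha(\alpha+\cC)^{-1}=\mathrm{Id}-K_\alpha O$ has norm at most $1$. By \eqref{eq:K}, \eqref{eq:choice} and \eqref{eq:sigma},
\[
z_{q_0}=-\frac\sigma\alpha(\Phi+\Theta),\qquad
\|\Theta\|\le\alpha^{-1/2}\|O\Phi\|+\frac{\|w'\|}{|\sigma|}\le e^{Cn}\alpha^\delta,\qquad
\frac\alpha{|\sigma|}\le e^{Cn}\alpha^{\gamma+\delta}.
\]

\emph{(v) The potential.} Let $q=q_0\chi_n$. The difference $q-q_0$ contains only degrees $\ge n$. By Lemma~\ref{lem:high}(b),(c) and \eqref{eq:choice}, both $G_\alpha(q-q_0)$ and $B\cS q_0$ have norm at most $e^{Cn}$ in $C^k(I\times\Gamma)$. On $I$ we have $\|e^{\mu_nt}\|_{C^k}\le e^{Cn}$. Hence, on $I\times\Gamma$,
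\[
G_\alpha q=-\frac\sigma\alpha\,e^{-\mu_nt}\,(b_nY_n+E),\qquad\|E\|_{C^k}\le e^{Cn}\alpha^\delta .
\]
If $r$ is small enough, the last bound is at most $e^{-n}$. On $\supp q$, the function $b_nY_n+E$ then has modulus at least $n^{-C}$, and its reciprocal has $C^k$ norm at most $n^{C_k}\le e^n$. Therefore
\[
\|q/G_\alpha q\|_{C^k}\le e^{Cn}\alpha^{\gamma+\delta}\le\alpha^{\gamma+\delta/2},
\]
again for $r$ small, independently of $k$. Lemma~\ref{lem:crit} provides the critical potentials. The formula for $\inf_\omega L_*$ follows from Propositions~\ref{prop:upper} and~\ref{prop:fail}.
\end{proof}

\section{Extension to the Allen--Cahn reaction}

The potential $\cN'(p^*)=\varepsilon(1-3p^{*2})$ cannot be chosen freely, and in Theorem~\ref{thm:AC}(i) it must not depend on $\alpha$. We use the fact that a large spectral radius in the leading coefficient of an operator polynomial persists for most values of the parameter.

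\begin{lemma}[Sublevel sets of the spectral radius]\label{lem:cap}
Let $M(\zeta)=M_0+\zeta M_1+\dots+\zeta^mM_m$, where $m\ge1$, the $M_i$ are compact operators, and $\spr M_m>0$. For every $y>0$,
\[
\bigl|\{\zeta\in\R:\spr M(\zeta)\le y\}\bigr|\le4\,(y/\spr M_m)^{1/m}.
\]
\end{lemma}

\begin{proof}
By Vesentini's theorem \cite[Section 6.4]{Ransford}, $V(\zeta)=\log\spr M(\zeta)$ is subharmonic on $\mathbb C$. The spectral radius is continuous on compact operators. So $V(\zeta)=m\log|\zeta|+\log\spr M_m+o(1)$ at infinity, and the set $E$ in the statement is compact.

Suppose $|E|>0$. By P\'olya's inequality \cite[Section 5.3]{Ransford}, the logarithmic capacity satisfies $\operatorname{cap}E\ge|E|/4$. Let $g_E\ge0$ be the Green function of the complement of $E$ with pole at infinity, so that $g_E(\zeta)=\log|\zeta|-\log\operatorname{cap}E+o(1)$. The maximum principle gives $V\le\log y+mg_E$. Letting $\zeta\to\infty$, we obtain $(\operatorname{cap}E)^m\le y/\spr M_m$.
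\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AC}]
If $\kappa$ is critical, then $G_\alpha\kappa$ has the eigenvalue $1$, with eigenvector $G_\alpha q$.

\emph{(i)} Put $\kappa_j=\alpha_j^{-\gamma}\kappa_{\alpha_j}$, so that $\spr(G_{\alpha_j}\kappa_j)\ge\alpha_j^{-\gamma}$. These functions vanish near $t=0$ and tend to $0$ in $C^\infty$. By Taylor's formula, $\kappa_j/t^2\to0$ in $C^\infty$ as well. Apply Lemma~\ref{lem:cap} with $m=1$ and $y=\alpha_j^{-\gamma}/3$. Since $4/3<2$, there is $\zeta_j\in[-1,1]$ with
\[
\spr\bigl(G_{\alpha_j}(2t^2+\zeta_j\kappa_j)\bigr)\ge\tfrac13\alpha_j^{-\gamma}.
\]
For large $j$, the functions $p_j=t\,(2+\zeta_j\kappa_j/t^2)^{1/2}$ form a bounded sequence in $\cP$, and $\spr(3G_{\alpha_j}p_j^2)\ge\alpha_j^{-\gamma}$.

Given $\bar p\in\cP$, let
\[
p^*=\bar p+\sum_{j\ge j_0}\xi_j\,j^{-2}p_j ,
\]
where the $\xi_j$ are independent and uniform on $[-1,1]$. The series converges in $\cP$. If $j_0$ is large, $p^*$ lies in any prescribed neighborhood of $\bar p$.

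Fix all the variables except $\xi_j$. Then $G_{\alpha_j}\cN'(p^*)$ is a quadratic polynomial in $\xi_j$. Its leading coefficient has spectral radius at least $|\varepsilon|j^{-4}\alpha_j^{-\gamma}$. By Lemma~\ref{lem:cap},
\[
\mathbb P\Bigl(\spr\bigl(G_{\alpha_j}\cN'(p^*)\bigr)\le\alpha_j^{-\gamma/2}\Bigr)\le2|\varepsilon|^{-1/2}j^2\alpha_j^{\gamma/4}.
\]
The right-hand side is summable. By the Borel--Cantelli lemma, almost every $p^*$ has the required property.

\emph{(ii)} For small $\alpha$ we have $|\varepsilon|\ge3\|\kappa_\alpha\|_\infty$. Let $\tilde\kappa=\kappa_\alpha/\|\kappa_\alpha\|_\infty$. Choose $\chi\in C_c^\infty(\Sigma)$ with $0\le\chi\le1$ and $\chi=1$ on $\supp\tilde\kappa$. For $\zeta\in[-1,1]$, put $p^*=\chi\,((2-\zeta\tilde\kappa)/3)^{1/2}$. Then $p^*\in\cP$, $|p^*|\le1$, and
\[
\cN'(p^*)=\varepsilon(1-2\chi^2)+\zeta\varepsilon\tilde\kappa .
\]
Since $\spr(\varepsilon G_\alpha\tilde\kappa)\ge3$, the values of $\zeta$ with $\spr(G_\alpha\cN'(p^*))\le1$ have measure at most $4/3<2$.
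\end{proof}

\begin{remark}[Nonlinear instability]
In both parts of Theorem~\ref{thm:AC}, $\mathcal T_\alpha$ is a polynomial map of the Banach algebra $C([0,T];H^{d-1}(\Gamma))$. The eigenvectors of its linearization with nonzero eigenvalue belong to this algebra. For $d=2$ both facts follow from the mapping property stated after \eqref{eq:G}. For $d\ge3$ one also uses that $G_\alpha$ commutes with $\Delta_\Gamma$ in the centered geometry. A fixed point of a smooth map at which the derivative has spectral radius greater than $1$ is unstable in the sense of Lyapunov \cite[Theorem 5.1.5]{Henry}. So the true trajectory is unstable for the nonlinear loop as well.
\end{remark}

\section{Conclusions and outlook}

Condition \eqref{eq:old} can be relaxed to $L_\cN\lesssim\alpha^{1/2}$, and $1/2$ is the best exponent valid for all observatories. Even for a fixed concentric observatory in the ball, the admissible Lipschitz constant tends to zero at least like a power of $\alpha$. The obstruction appears with exact data and bounded $C_{\rm obs}$, and for every horizon $T$. It is therefore distinct from the short-time loss of observability discussed in \cite{RG}.

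In the guaranteed range the reaction is already a small effect. Suppose that the data are exact and that $\cN(t,x,0)=0$. By \eqref{eq:obs} and \eqref{eq:K}, the first iterate, which ignores the reaction, has a final error $O(\alpha^{1/2}\|U^*(0)\|+L_\cN\|p^*\|_{L^2})$. When $L_\cN\lesssim\alpha^{1/2}$, this has the order of the usual bound on the Tikhonov bias.

The following questions are not settled here.
\begin{itemize}
\item \emph{The exponent in a fixed geometry.} The observatories of Theorem~\ref{thm:ring} depend on $\alpha$, and the exponent in Theorem~\ref{thm:center} is not explicit. We do not know the best exponent for a given $\omega$.
\item \emph{General domains.} Our constructions use separation of variables. They do not cover the square used in the experiments of \cite{RG}, nor the scheme with a fixed number of Galerkin modes.
\item \emph{The orbit of the zero guess.} For linear reactions we proved divergence from $p^{(0)}=0$. For the Allen--Cahn reaction we proved that the true trajectory is unstable, but we did not follow this particular orbit.
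\end{itemize}

\end{document}
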